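# Wrong Labels and the Geometry of the Maximum Margin Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an overparameterized mixture of two anisotropic Gaussian clusters, the minimum norm interpolator implicitly whitens the leading directions of the covariance. We ask whether the maximum margin classifier does the same, and find that wrong labels make it do so. With correct labels it obeys an upper bound shared by all positive combinations of the signed training points. With enough randomly flipped labels it attains the guarantee known for the interpolator. The test error can fall from polynomially small to exponentially small, and in one example a single flip takes it from $n^{-2-o(1)}$ to $e^{-\Theta(n^2)}$. For $k$ strong spikes and $m$ flips among $n$ labels, we locate a sharp threshold at $k=2m\log(n/m)$ and compute the error exponent once $m$ exceeds it. When $1\ll k\ll n^{2/3}$, the best positive number of flips is asymptotically $1.069\,k$. Ridge regression admits no such gain.

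## 1 Introduction

The theory of benign overfitting asks when fitting noisy labels does little harm. For a mixture of two clusters, Tsigler, Chamon, Frei and Bartlett (2025), henceforth TCFB, studied this question for ridge regression and the minimum norm interpolator (MNI). They found that the clean MNI applies the inverse covariance to the leading coordinates of the cluster mean, an effect they call *recovering the geometry*. Label noise changes the solution vector considerably and weakens their bound.

Gradient descent on the logistic loss converges in direction to a different interpolator, the maximum margin classifier (Soudry et al., 2018). Does it also recover the geometry, and how does label noise affect the answer? We show that for this classifier the role of noise is reversed.

### 1.1 Problem setting

We observe independent points $x_i\sim\mathcal N(y_i\mu,\Sigma)$ in $\mathbb R^p$, $i\le n<p$, with uniform labels $y_i\in\{\pm1\}$. We take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. Write $u_i:=y_ix_i=\mu+q_i$, and let $U$ and $Q$ have rows $u_i^\top$ and $q_i^\top$.

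The labels in a fixed set $F$ of size $m\le n/2$ are flipped. Independent random flips are covered by conditioning on $F$. Put $\eta:=m/n$, and let $s_i=-1$ on $F$ and $s_i=1$ elsewhere. The classifiers are
$$
w_{\rm MM}:=\arg\min\{\|w\|: s_iu_i^\top w\ge1\ \ \forall i\},\qquad w_{\rm ridge}:=U^\top(UU^\top+\lambda I)^{-1}s,
$$
and the MNI is the case $\lambda=0$. On a fresh, correctly labelled point, the error of $w$ is $\Phi(-\rho(w))$, where
$$
\rho(w):=\mu^\top w/\|w\|_\Sigma,\qquad \|w\|_\Sigma^2:=w^\top\Sigma w .
$$

### 1.2 Assumption on the covariance

As in TCFB, the subscripts $0{:}k$ and $k{:}\infty$ denote the first $k$ coordinates (the spikes) and the rest (the tail). Our lower bound uses their condition on the tail: for a large absolute constant $c$,
$$
1\le k\le n/c,\qquad \Lambda:=\sum_{i>k}\lambda_i\ge cn\lambda_{k+1}.\tag{A}
$$
For $\tau>0$ define
$$
N_\tau:=\sum_i\frac{\mu_i^2}{\lambda_i+\tau},\qquad D_\tau^2:=\sum_i\frac{\lambda_i\mu_i^2}{(\lambda_i+\tau)^2},\qquad V:=\frac kn+\frac n{\Lambda^2}\sum_{i>k}\lambda_i^2 .
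$$
Then $\rho((\Sigma+\tau I)^{-1}\mu)=N_\tau/D_\tau$. This ratio is non-increasing in $\tau$, so a smaller $\tau$ means that more geometry is recovered.

We write $N,D$ for the values at $\tau=\Lambda/n$. TCFB show that a fixed quantile of $\rho$ for the clean MNI has order $\rho_0:=N/(D+\sqrt V)$, provided $\lambda_k\gtrsim\Lambda/n$ and $\rho_0\gtrsim1$.

### 1.3 First result: wrong labels recover the geometry

With correct labels, $\rho(w_{\rm MM})\le4N_\tau/D_\tau$ whenever $D_\tau\ge4\sqrt{\log n}$ (Theorem 2). The effective regularization therefore grows with the signal, whereas that of the MNI stays at $\Lambda/n$.

Once $\eta$ exceeds a constant multiple of $\max(V,1/\rho_0)$, we have $\rho(w_{\rm MM})\gtrsim\min(\rho_0,(\eta V)^{-1/2})$ (Theorem 3). In a power-law example, flipping any fixed fraction of the labels up to $49\%$ lowers the error from $n^{-O(1)}$ to $e^{-\Omega(\sqrt n)}$.

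### 1.4 Second result: how many labels to flip

For strong spikes we determine $\rho(w_{\rm MM})$ up to a factor $1+o(1)$ (Theorem 5). In particular, if $k\sim2\gamma m\log(n/m)$ for a constant $\gamma>0$, then
$$
\rho(w_{\rm MM})=(n/m)^{1-\gamma+o(1)}\ \text{ for }\gamma<1,\qquad \rho(w_{\rm MM})\lesssim\sqrt{\log(n/m)}\ \text{ for }\gamma>1 .
$$
The optimum is about one wrong label per spike (Theorem 6).

### 1.5 Comparison to ridge regression

The gain depends on the inequality constraints that define $w_{\rm MM}$. Let $w^c$ be the ridge solution with correct labels.

**Proposition 1.** For all $\mu$, $\Sigma$ and $\lambda\in\mathbb R$, we have $\mathbb P\big(\rho(w_{\rm ridge})>\max(\rho(w^c),0)\big)\le1/2$.

*Proof.* Let $O:=2\mathbf 1\mathbf 1^\top/n-I$. The matrix $OU$ has the same law as $U$ and the same clean solution. Its noisy solution is $w'=U^\top(UU^\top+\lambda I)^{-1}Os$, so $w_{\rm ridge}+w'=2(1-2\eta)w^c$. The set $\{w:\mu^\top w>\max(\rho(w^c),0)\|w\|_\Sigma\}$ is closed under addition and does not contain this sum. Hence it contains at most one of $w_{\rm ridge}$ and $w'$, and these two events have equal probability. ∎

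### 1.6 Related work

Chatterji and Long (2021), Cao et al. (2021), Wang and Thrampoulidis (2022), Minsker et al. (2021) and Hashimoto et al. (2025) bound the error of $w_{\rm MM}$ in mixtures, mostly in regimes where it equals the MNI. Where these papers allow label noise, they treat it as something to be tolerated.

Shamir (2022) and Zhou et al. (2022) showed that a high-dimensional tail turns margin maximization into squared hinge minimization on the spikes. That idea underlies Section 2.2.

Benefits of corrupted labels are known in low dimension. Cannings et al. (2020) give an example with feature-dependent noise, and Lee and Barber (2021) interpret uniform noise as a regularizer. Beck et al. (2026) show that logit penalties such as label smoothing align linear classifiers with Fisher's discriminant on Gaussian data. Section 5 gives closer comparisons.

### 1.7 Organization and notation

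Section 2 describes the geometry, Section 3 states the results, and Section 4 gives the main tool. The theorems are proved in the appendices.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $a_\pm:=\max(\pm a,0)$, and $\circ$ for the coordinatewise product. The letter $C$ denotes absolute constants.

## 2 Geometric picture for the maximum margin classifier

### 2.1 Without flipped labels

TCFB identify the direction of the MNI with the point of the *affine* hull of the $u_i$ closest to the origin. For $w_{\rm MM}$ the same holds with the *convex* hull (Bennett and Bredensteiner, 2000).

Recovering the geometry requires cancelling most of $\mu$ in the directions of large variance. The affine hull is unbounded and permits this. The convex hull extends only about $\sqrt{2\log n}$ standard deviations from $\mu$ in any fixed direction.

### 2.2 With flipped labels

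Let $\mathcal H$ be the span of $\mu$ and the first $k$ coordinate vectors, and let $P$ project onto $\mathcal H^\perp$. Put $A:=QPQ^\top/\Lambda$, which is close to $I$ under (A).

The optimality conditions for $w=w_{\rm MM}$ give $r,\zeta\in\mathbb R^n$ with $\Lambda w=U^\top r$, $Uw=s+\zeta$ and
$$
s_ir_i\ge0,\qquad s_i\zeta_i\ge0,\qquad r_i\zeta_i=0.\tag{1}
$$
Let $w_{\mathcal H}$ be the projection of $w$ on $\mathcal H$. Since $UP=QP$,
$$
w=w_{\mathcal H}+PQ^\top r/\Lambda,\qquad Uw=Uw_{\mathcal H}+Ar,\qquad \Lambda\|w\|^2=\Lambda\|w_{\mathcal H}\|^2+r^\top Ar,\tag{2}
$$
$$
r^\top U\Delta=\Lambda w_{\mathcal H}^\top\Delta\quad\text{for all }\Delta\in\mathcal H.\tag{3}
$$

Let $z_i:=\Sigma_{0:k}^{-1/2}(q_i)_{0:k}$, and let $Z$ have rows $z_i^\top$. For $m\ge1$ define
$$
\bar z:=\frac1m\sum_{j\in F}z_j,\qquad\chi:=\|\bar z\| .
$$
Thus $m\chi^2$ is chi-squared with $k$ degrees of freedom.

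The following informal argument explains the threshold. For strong spikes and a strong signal, (3) says that $\sum r_i\approx0$ and $\sum r_iz_i\approx0$. Each flipped point has weight $r_j\approx-2$. The correctly labelled support vectors must therefore carry total weight $2m$ and have weighted mean $\bar z$.

About $ne^{-\chi^2/2}$ points lie that far out in the direction of $\bar z$. If this is much more than $m$, each receives a small weight. Since $r_i\approx(1-u_i^\top w_{\mathcal H})_+$, the scores $u_i^\top w_{\mathcal H}$ then have small spread, and $\rho$ is large. The boundary $ne^{-\chi^2/2}=m$ is $k=2m\log(n/m)$.

## 3 Main results

### 3.1 Upper bound with correct labels

Let $\mathcal K$ be the set of nonzero vectors $\sum_i\alpha_iu_i$ with all $\alpha_i\ge0$. With correct labels, it contains the hard and soft margin classifiers, $\ell_2$-regularized logistic regression, and the gradient descent iterates from zero on any decreasing margin loss.

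**Theorem 2.** Let $\mu$ and $\Sigma$ be arbitrary, and let $\tau>0$ satisfy $D_\tau\ge4\sqrt{\log n}$. With probability at least $1-1/n$, every $w\in\mathcal K$ has $\rho(w)\le4N_\tau/D_\tau$.

### 3.2 Lower bound with flipped labels

**Theorem 3.** There is an absolute constant $c$ such that the following holds. Assume (A), $\eta\le0.49$ and $0\le t\le\sqrt n$. Put
$$
V_t:=V+t^2/n,\qquad B:=D+(1+N\sqrt\eta)\sqrt{V_t}.
$$
If $cB\le\min(N,1+\eta N)$, then with probability at least $1-ce^{-t^2/c}$,
$$
\rho(w_{\rm MM})\ge\frac N{cB}.
$$

For $\eta=0$ the hypothesis requires $D\lesssim1$, so Theorems 2 and 3 leave only a factor $\sqrt{\log n}$ between their ranges of $D$.

For $\eta>0$ the signal may be arbitrarily large. Let $\rho_t:=N/(D+\sqrt{V_t})$, so that $B/N=\rho_t^{-1}+\sqrt{\eta V_t}$. On the event of the theorem,
$$
4c^2\max(V_t,\rho_t^{-1})\le\eta\le0.49\quad\Longrightarrow\quad\rho(w_{\rm MM})\ge\frac1{2c}\min\Big(\rho_t,\frac1{\sqrt{\eta V_t}}\Big).\tag{4}
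$$
The smallest such $\eta$ gives $\rho(w_{\rm MM})\gtrsim\min(\rho_t,1/V_t)$. This is the performance of the clean MNI, capped at $1/V_t$. Theorem 6 shows that the cap cannot be removed.

**Corollary 4 (Power-law spikes).** Let $k=\lceil\sqrt n\rceil$ and $p=k+n^2$. Take $\lambda_i=\mu_i^2=i^{-2}$ for $i\le k$, and $\lambda_i=1/(nk^2)$, $\mu_i=0$ for $i>k$. With probability tending to one:

1. every $w\in\mathcal K$ has error at least $n^{-C}$;
2. if $Cn^{-1/4}\le\eta\le0.49$, then $w_{\rm MM}$ has error at most $e^{-\sqrt n/C}$.

The Bayes error is $\Phi(-\sqrt k)$, so the second exponent has the optimal order.

*Proof.* Take $j=\lceil64\log n\rceil$ and $\tau=j^{-2}$. Then $D_\tau^2\ge j/4$ and $N_\tau\le2j$, so Theorem 2 gives $\rho\le16\sqrt j$ on $\mathcal K$. Next, $\Lambda/n=\lambda_k$, so $N\asymp D^2\asymp k$ and $V=(k+1)/n$. Apply (4) with $t^2=k$. ∎

### 3.3 Exact asymptotics and the best number of flips

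Let $n\to\infty$, with all parameters depending on $n$ and $k,m\ge1$. Put $h:=\|\Sigma_{0:k}^{-1/2}\mu_{0:k}\|$ and assume
$$
\frac kn\to0,\qquad\frac{n^2\lambda_{k+1}}{k\Lambda}\to0,\qquad\frac1{\lambda_k}+\frac{1+h^2}{\|\mu_{k:\infty}\|^2}\le\frac1{\Lambda\log^2n}.\tag{S}
$$
The second condition gives $V\sim k/n$. The third says that the spikes and the tail of the signal are strong.

Define $\psi(\omega):=\omega\Phi(\omega)+\phi(\omega)$.

**Theorem 5.** Assume (S) and $m/n\to0$, and fix $\epsilon\in(0,1]$.

(a) If $k\le(2-\epsilon)m\log(n/m)$, then
$$
\rho(w_{\rm MM})=(1+o_P(1))\,\frac n{2m}\,\psi(\omega),
$$
where $\omega$ is the unique solution of $\Phi(\omega)=\chi\psi(\omega)$.

(b) If $k\ge(2+\epsilon)m\log(n/m)$, then $\rho(w_{\rm MM})\le\chi$ with probability tending to one.

As $\chi\to\infty$ we have $\omega\sim-\chi$ and $\psi(\omega)=e^{-(1+o(1))\chi^2/2}$, which gives the dichotomy in Section 1.4. As $\chi\to0$ we have $\psi(\omega)\sim1/\chi$, which matches the term $(\eta V)^{-1/2}$ in (4).

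Let $\omega_\star\approx0.551$ be the unique root of $2\phi\psi=\Phi^2$.

**Theorem 6.** Assume (S), $k\to\infty$ and $k=o(n^{2/3})$. For every sequence $1\le m\le n/2$,
$$
\rho(w_{\rm MM})\le(\phi(\omega_\star)+o_P(1))\,\frac nk,\qquad\phi(\omega_\star)\approx0.343 .
$$
Equality holds if and only if $m/k\to\psi(\omega_\star)^2/\Phi(\omega_\star)^2\approx1.069$.

**Corollary 7 (One wrong label).** Let $p=1+n^3$, $\Sigma=\operatorname{diag}(n^4,1,\dots,1)$ and $\mu=n^2(2\sqrt{\log n},1,0,\dots,0)$. With probability tending to one, every $w\in\mathcal K$ has error at least $n^{-2-o(1)}$. If the first label is flipped, $w_{\rm MM}$ has error $\exp(-\Theta_P(n^2))$.

*Proof.* With probability tending to one, all the $u_i$ have first coordinate at least $(2-\sqrt3)n^2\sqrt{\log n}$ and second coordinate in $[0,2n^2]$. So does every convex combination $w$. Hence $\rho(w)\le2\sqrt{\log n}+w_2/w_1=2\sqrt{\log n}+o(1)$.

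Condition (S) holds with $k=1$. By Theorem 5(a), $\rho(w_{\rm MM})/n$ converges in law to a positive random variable. ∎

## 4 Proof outline

There is no closed formula for $w_{\rm MM}$, and we do not identify its support vectors. We instead construct an approximate solution of (1)–(3) and show that the true solution is close to it.

**Lemma 8 (Approximate optimality).** Suppose $\|A-I\|\le1/2$. Let $w^\circ\in\mathcal H$, let $(r^\circ,\zeta^\circ)$ satisfy (1), and suppose $|r_i^\circ|\ge\delta>0$ for all $i$ in a set $S$. Define
$$
f:=Uw^\circ+Ar^\circ-s-\zeta^\circ,\qquad G(\Delta):=r^{\circ\top}U\Delta-\Lambda w^{\circ\top}\Delta .
$$
Assume that $\|f\|\le\delta\sqrt{|S|}$, and that $|G(\Delta)|\le\frac\delta2\|(U\Delta)_S\|_1$ for all $\Delta\in\mathcal H$. Then
$$
\|r-r^\circ\|\le6\delta\sqrt{|S|},\qquad\|(U(w_{\mathcal H}-w^\circ))_S\|_1\le9\delta|S| .
$$

The proof follows the pattern of the basic inequality for the Lasso (Bickel et al., 2009). The weights $r_i^\circ$ act as an $\ell_1$ penalty on the excess margins $\zeta_i$.

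For Theorem 3 we take $S=\{1,\dots,n\}$, and the correctly labelled points receive weight of order $\eta+1/(1+N)$. This is where the noise helps: without it, the penalty vanishes as the signal grows. For Theorem 5(a) we use the weights suggested by Section 2.2. Theorem 5(b) follows by comparing $\|w_{\rm MM}\|$ with the norm of an explicit feasible vector.

## 5 Detailed comparison with previous results

**TCFB.** Their lower bound for the noisy MNI has the form of Theorem 3, with a factor of order $\log^{-1/2}(1/\eta)$ in place of $\sqrt\eta$. It allows more general covariates and does not need the condition $cB\le1+\eta N$. Theorem 2 shows that $w_{\rm MM}$ needs a condition of this kind.

**Hashimoto et al. (2025).** They obtain the analogue of the term $\eta V$ for $w_{\rm MM}$ under weak moment assumptions. Their theorem for noisy labels requires the whole vectors $q_i$ to be nearly orthogonal. This excludes dominant spikes, and in particular Corollaries 4 and 7, where $\operatorname{tr}\Sigma\asymp\lambda_1$.

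**Minsker et al. (2021).** They allow spikes and prove that $w_{\rm MM}$ equals the MNI for correct labels. One of their conditions is $\|\mu\|_\Sigma\sqrt{(1+k)\log n}\lesssim\Lambda/n$. Since $D\le n\|\mu\|_\Sigma/\Lambda$, this forces $D=o(1)$. The effect found here occurs for large $D$.

**Lee and Barber (2021).** For $p\log n\lesssim\eta n$, they bound the surrogate risk of empirical risk minimization with flipped labels, and they observe an improvement in simulations. They leave the misclassification rate and the case $p\gg n$ open. Corollaries 4 and 7 prove an improvement in misclassification rate for $p\gg n$, by a classifier that fits every wrong label.

**Separability thresholds.** The expression $2m\log(n/m)$ is familiar from random polytopes (Donoho and Tanner, 2009), and Candès and Sur (2020) determine the proportional threshold for separating Gaussian points. Those results concern whether a separating hyperplane exists. Theorem 5 concerns the test error of a classifier that separates the data on both sides of the threshold.

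## 6 Conclusions and further directions

Once the signal is large, correct labels limit how much geometry the maximum margin classifier can recover. Wrong labels lift this limit by forcing many correctly labelled points to become support vectors. The gain is over classifiers in $\mathcal K$, and we do not claim an improvement over the clean MNI.

Our results are for Gaussian clusters. Theorem 3 is one-sided, and the exact formula requires (S). An exact formula for moderate spikes, and the limit law inside the critical window, remain open.

## A Probabilistic tools

We use three standard facts. Here $M$ is positive semidefinite, and $W\in\mathbb R^{n\times p}$ and $g\in\mathbb R^p$ are standard Gaussian.

- **(F1)** With probability at least $1-Ce^{-n/C}$, $\|WMW^\top-\operatorname{tr}(M)I\|\le C(n\|M\|+\sqrt n\|M\|_F)$ (Tsigler and Bartlett, 2023, Lemma 16).
- **(F2)** With probability at least $1-Ce^{-t^2/C}$, $\|Mg\|\le\|M\|_F+t\|M\|$ and $|g^\top Mg-\operatorname{tr}M|\le t\|M\|_F+t^2\|M\|$. These are Gaussian concentration and the Hanson–Wright inequality.
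- **(F3)** For i.i.d. vectors $\xi_1,\dots,\xi_n$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$
\mathbb E\sup_{\|\theta\|=1}\Big|\sum_i\big(|\xi_i^\top\theta|-\mathbb E|\xi_i^\top\theta|\big)\Big|\le4\sqrt{n\,\mathbb E\|\xi_1\|^2}.
$$

**Lemma 9.** Assume (A). Fix $a\in\mathbb R^n$ and $t\le\sqrt n$, and put $\kappa:=C\sqrt{n\lambda_{k+1}/\Lambda}$. With probability at least $1-Ce^{-t^2/C}$:

1. $\|A-I\|\le\kappa\le1/2$ and $\|Q_{k:\infty}\|^2\le2\Lambda$;
2. $\|(A-I)a\|+\sqrt n\,\|PQ^\top a\|_\Sigma/\Lambda\le C\sqrt{V_t}\,\|a\|$;
3. $|a^\top Q\Delta|\le C\sqrt{nV_t}\,\|a\|\|\Delta\|_\Sigma$ for all $\Delta\in\mathcal H$;
4. $\|U\Delta\|_1\ge\frac n4\max(|\mu^\top\Delta|,\|\Delta\|_\Sigma)$ for all $\Delta\in\mathcal H$.

*Proof.* We have $\Lambda A=WMW^\top$ with $M=\Sigma^{1/2}P\Sigma^{1/2}$. The space $\mathcal H^\perp$ has codimension at most one in the tail. Hence $\|M\|\le\lambda_{k+1}$, $\|M\|_F^2\le\sum_{i>k}\lambda_i^2\le\lambda_{k+1}\Lambda$ and $|\operatorname{tr}M-\Lambda|\le\lambda_{k+1}$. Part 1 follows from (F1), applied to $M$ and to $\Sigma_{k:\infty}$.

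For part 2, rotation invariance lets us take $a$ to be the first coordinate vector. By (F2), both $\sqrt n\|Pq_1\|_\Sigma/\Lambda$ and $|A_{11}-1|$ are at most $C\sqrt{V_t}$. Given $q_1$, the entries $A_{j1}$ with $j>1$ are independent centered normals with standard deviation $\|Pq_1\|_\Sigma/\Lambda$. Their Euclidean norm is at most $2\sqrt n$ times this value.

On $\mathcal H$ we can write $Q\Delta=\tilde Zv$, where $v$ is linear in $\Delta$, $\|v\|=\|\Delta\|_\Sigma$, and $\tilde Z$ is standard Gaussian with at most $k+1$ columns. Part 3 is (F2) for $\tilde Z^\top a$.

For part 4, note that $\mathbb E|b+\tilde z_i^\top v|\ge1/2$ when $b^2+\|v\|^2=1$. By (F3), the infimum of $\|b\mathbf 1+\tilde Zv\|_1$ over such $(b,v)$ has mean at least $n/2-4\sqrt{n(k+2)}$. It is $\sqrt n$-Lipschitz in $\tilde Z$, so it exceeds $n/4$ with probability at least $1-e^{-n/C}$. ∎

## B Proof of Lemma 8

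Put $\Delta=w_{\mathcal H}-w^\circ$, $d=r-r^\circ$, $T=\delta\sqrt{|S|}$ and $L=\|(U\Delta)_S\|_1$. By (2),
$$
\zeta-\zeta^\circ=U\Delta+Ad+f .
$$
By (3), $d^\top U\Delta=\Lambda\|\Delta\|^2-G(\Delta)\ge-\delta L/2$. Therefore
$$
d^\top(\zeta-\zeta^\circ)\ge-\tfrac12\delta L+\tfrac12\|d\|^2-T\|d\| .
$$
Both pairs satisfy (1), and $\zeta^\circ$ vanishes on $S$, so
$$
d^\top(\zeta-\zeta^\circ)=-r^\top\zeta^\circ-r^{\circ\top}\zeta\le-\delta\|\zeta_S\|_1\le-\delta L+T\big(\tfrac32\|d\|+T\big).
$$
Together these give $\delta L+\|d\|^2\le5T\|d\|+2T^2$. Hence $\|d\|\le6T$ and $\delta L\le9T^2$. ∎

## C Proof of the upper bound with correct labels

Let $R=(\Sigma+\tau I)^{-1}$ and $a=\Sigma R^2\mu$. Then $a^\top\mu=D_\tau^2$, $\|a\|_\Sigma\le D_\tau$ and $\|R\mu\|_\Sigma=D_\tau$. A standard normal exceeds $D_\tau/2\ge2\sqrt{\log n}$ with probability at most $1/(2n^2)$. So, with probability at least $1-1/n$, the inequalities
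$$
a^\top w\ge D_\tau^2/2,\qquad(R\mu)^\top w\le N_\tau+D_\tau^2/2
$$
hold for $w=u_1,\dots,u_n$. They then hold on the convex hull, which suffices because $\rho$ is invariant under positive scaling.

Since $a^\top w\le\|R^2\mu\|_\Sigma\|w\|_\Sigma\le D_\tau\|w\|_\Sigma/\tau$, the first inequality gives $\|w\|_\Sigma\ge\tau D_\tau/2$. Since $\mu=\Sigma R\mu+\tau R\mu$, the second gives
$$
\mu^\top w\le D_\tau\|w\|_\Sigma+\tau(N_\tau+D_\tau^2/2).
$$
Thus $\rho(w)\le2D_\tau+2N_\tau/D_\tau$. Theorem 2 follows from $D_\tau^2\le N_\tau$. ∎

## D Proof of the lower bound with flipped labels

Let $\Sigma'$ be $\Sigma$ with its tail set to zero, and let $R'=(\Sigma'+\Lambda I/n)^{-1}$. Then $R'\mu\in\mathcal H$. By (A), $N':=\mu^\top R'\mu\in[N,2N]$ and $\|R'\mu\|_\Sigma\in[D,2D]$. Set
$$
\gamma=\frac{1-2\eta}{1+N'},\qquad w^\circ=\gamma R'\mu,\qquad b=\mu^\top w^\circ=1-2\eta-\gamma,\qquad r^\circ=s-b\mathbf 1,\qquad\zeta^\circ=0 .
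$$
We have $s_ir_i^\circ\ge2\eta+\gamma$ and $\|r^\circ\|^2\le n(4\eta+\gamma^2)$. Define
$$
\sigma:=\gamma D+(\gamma+2\sqrt\eta)\sqrt{V_t}\asymp B/(1+N).
$$

Since $\mathbf 1^\top r^\circ=n\gamma$ and $\Lambda w^\circ=n\gamma\mu-n\Sigma'w^\circ$,
$$
f=Qw^\circ+(A-I)r^\circ,\qquad G(\Delta)=r^{\circ\top}Q\Delta+nw^{\circ\top}\Sigma'\Delta .
$$
Work on the event of Lemma 9 with $a=r^\circ$, and on the event $\|Qw^\circ\|\le2\sqrt n\|w^\circ\|_\Sigma$, which fails with probability at most $e^{-n/2}$. Then
$$
\|f\|\le C\sigma\sqrt n,\qquad|G(\Delta)|\le Cn\sigma\|\Delta\|_\Sigma\le4C\sigma\|U\Delta\|_1 .
$$

Take $\delta=8C\sigma$ and $S=\{1,\dots,n\}$. Since $2\eta+\gamma\gtrsim(1+\eta N)/(1+N)$, the hypothesis $cB\le1+\eta N$ gives $\delta\le2\eta+\gamma$ for large $c$. Lemma 8 applies. With Lemma 9(4), it shows that $\Delta=w_{\mathcal H}-w^\circ$ and $d=r-r^\circ$ satisfy
$$
|\mu^\top\Delta|+\|\Delta\|_\Sigma+\|d\|/\sqrt n\lesssim\sigma .
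$$

Now $w=w^\circ+\Delta+PQ^\top r^\circ/\Lambda+PQ^\top d/\Lambda$. The third term has $\Sigma$-norm $O(\sigma)$ by Lemma 9(2). The fourth lies in the tail, so its $\Sigma$-norm is at most $\sqrt{2\lambda_{k+1}/\Lambda}\,\|d\|\lesssim\sigma$. Hence $\|w\|_\Sigma\lesssim\sigma$.

Finally, $b\asymp N/(1+N)$ and $cB\le N$ give $\mu^\top w=b+\mu^\top\Delta\ge b/2$. Therefore $\rho(w)\gtrsim b/\sigma\asymp N/B$, which proves Theorem 3. ∎

## E Proofs for strong spikes

Throughout, (S) holds, $w=w_{\rm MM}$, and inequalities hold with probability tending to one. Note that $\kappa=o(\sqrt{k/n})$.

### E.1 Coordinates

The map $\Delta\mapsto\theta(\Delta)=(b,v):=(\mu^\top\Delta,\Sigma_{0:k}^{1/2}\Delta_{0:k})$ is a linear bijection from $\mathcal H$ to $\mathbb R^{k+1}$. The tail of $\Delta$ is a multiple of $\mu_{k:\infty}$, and $|\mu_{k:\infty}^\top\Delta_{k:\infty}|\le|b|+h\|v\|$. Using (S) and $\|Q_{k:\infty}\mu_{k:\infty}\|\le2\sqrt{n\lambda_{k+1}}\|\mu_{k:\infty}\|$, we get
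$$
\sqrt\Lambda\,\|\Delta\|\le\frac{\|\theta\|}{\log n},\qquad U\Delta=b\mathbf 1+Zv+e(\Delta),\qquad\|e(\Delta)\|\le\kappa\|\theta\|.\tag{5}
$$
For $\theta=\theta(w_{\mathcal H})$ we have $b=\mu^\top w$ and $\|v\|\le\|w\|_\Sigma$. By (2),
$$
Uw=b\mathbf 1+Zv+r+\tilde e,\qquad\|\tilde e\|\le\kappa(\|\theta\|+\|r\|).\tag{6}
$$

Condition on $\bar z$, and put $\hat z=\bar z/\chi$ and $g_i=z_i^\top\hat z$. The $z_i$ with $i\notin F$ remain independent standard Gaussians. Also $\sum_Fg_j=m\chi$, and $\sum_F(g_j-\chi)^2$ is chi-squared with $m-1$ degrees of freedom.

### E.2 Proof of Theorem 5(a)

**Step 1: scales.** By tightness, it suffices to treat deterministic sequences $\chi\asymp\sqrt{k/m}$ with $\chi^2\le(2-\epsilon/2)\log(1/\eta)$.

The ratio $\psi(\omega)/\Phi(\omega)$ is the mean of $\mathcal N(\omega,1)$ conditioned to be positive. It increases strictly from $0$ to $\infty$ and is at least $\omega$. For $\omega<0$, the conditioned law is stochastically dominated both by the half-normal law and by the exponential law of rate $|\omega|$. Hence $\omega$ is well defined and $-\chi\le\omega\le1/\chi$.

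Put $\beta=\Phi(\omega)=\chi\psi(\omega)$ and $\ell=1/(1+\omega_-)\ge1/(1+\chi)$. Mills' inequalities give $\beta\asymp\ell\phi(\omega_-)$ and $\beta\ge\Phi(-\chi)\ge\eta^{1-\epsilon/5}$. Consequently, for every fixed $j$,
$$
(m+k)(1+\chi)^j=o(n\beta),\qquad\sqrt\beta=O(\ell^2).\tag{7}
$$
Define
$$
\sigma:=\frac{2m}{(n-m)\psi(\omega)+m\omega}.
$$
We have $\omega_+\le\psi(\omega)$ and $\omega_-/\psi(\omega)\le\chi^2/\beta$. So (7) gives
$$
\sigma\sim\frac{2\eta}{\psi(\omega)},\qquad\sigma(1+|\omega|)\to0,\qquad\sigma n\beta\sim2m\chi\asymp\sqrt{mk},\qquad\sigma^2n\beta(1+\omega_+^2)=o(m).\tag{8}
$$
In particular, $\kappa\sqrt m=o(\sigma\beta\sqrt n)$.

**Step 2: the approximate solution.** Define $w^\circ\in\mathcal H$ by $\theta(w^\circ)=(1-\sigma\omega,-\sigma\hat z)$. Set
$$
(r_i^\circ,\zeta_i^\circ)=\big(\sigma(\omega+g_i)_+,\ \sigma(\omega+g_i)_-\big)\ \text{ for }i\notin F,\qquad(r_j^\circ,\zeta_j^\circ)=(\sigma\omega-2,\ 0)\ \text{ for }j\in F .
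$$
This satisfies (1). Since $\mathbb E(\omega+g)_+^2\lesssim\beta(1+\omega_+^2)$ for a standard normal $g$, (8) gives $\|r^\circ\|=O_P(\sqrt m)$.

By (5), $f=e(w^\circ)+(A-I)r^\circ-\sigma(g_i1_{i\in F})_i$. Hence, by (7) and (8),
$$
\|f\|=O_P\big(\kappa\sqrt m+\sigma\sqrt{m+k}\big)=o_P\big(\sigma\ell^2\sqrt{n\beta}\big).\tag{9}
$$

**Step 3: stationarity.** We have $\mathbb E(\omega+g)_+=\psi(\omega)$ and $\mathbb E[g(\omega+g)_+]=\beta$. The definitions of $\sigma$ and $\omega$ therefore give
$$
\mathbb E\sum_ir_i^\circ\,(1,z_i)=\big[(n-m)\sigma\psi(\omega)-m(2-\sigma\omega)\big](1,\bar z)=0 .
$$
Given $\bar z$, only the terms with $i\notin F$ contribute variance. Its total is at most
$$
n\sigma^2\,\mathbb E\big[(\omega+g)_+^2(k+g^2)\big]=O\big(n\sigma^2\beta(m+k)/\ell^2\big).
$$
For $\omega\le0$ this uses the half-normal domination, and for $\omega>0$ it uses $k\omega^2\le k/\chi^2=O(m)$. By (5),
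$$
\sup_{\Delta\in\mathcal H}\frac{|G(\Delta)|}{\|\theta(\Delta)\|}=O_P\Big(\frac{\sigma\sqrt{n\beta(m+k)}}\ell+\kappa\sqrt m+\frac1{\log^2n}\Big)=o_P(\sigma\ell^4n\beta).\tag{10}
$$
The first term is handled by (7), and the second by $\ell^{-4}=o(\sqrt n)$. For the third, $\sigma\ell^4n\beta\gtrsim m\chi/(1+\chi)^4$, which is of order at least $\log^{-3/2}n$.

**Step 4: the set $S$.** Let $S=\{i\notin F:\omega_-+\ell\le g_i\le\omega_-+2\ell\}$. On this interval the normal density has order $\phi(\omega_-)\asymp\beta/\ell$. Thus $|S|\asymp n\beta$, and $r_i^\circ\ge\sigma\ell$ on $S$.

Write $v=v_1\hat z+v_\perp$ with $v_\perp\perp\hat z$. Given $g_i$, the mean of $|b+z_i^\top v|$ is at least $\frac12\max(|b+v_1g_i|,\|v_\perp\|)$. Integrating over the interval gives
$$
\mathbb E\big[1_{i\in S}|b+z_i^\top v|\big]\gtrsim\beta\big(|b+v_1\omega_-|+\ell|v_1|+\|v_\perp\|\big)\ge\beta\ell^2\|\theta\| .
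$$
Apply (F3) to the vectors $1_{i\in S}(1,z_i)$. The uniform deviation of the sum is $O_P(\sqrt{n\beta k}/\ell)\|\theta\|$. Also $\|e(\Delta)_S\|_1\le\kappa\sqrt{|S|}\|\theta\|$. By (7), both are $o_P(\ell^2n\beta)\|\theta\|$, so
$$
\|(U\Delta)_S\|_1\gtrsim\ell^2n\beta\,\|\theta(\Delta)\|\quad\text{for all }\Delta\in\mathcal H.\tag{11}
$$

**Step 5: conclusion.** Fix any $\nu\in(0,1)$. By (9)–(11), Lemma 8 applies with $\delta=\nu\sigma\ell^2$. It gives $\|\theta(w_{\mathcal H})-\theta(w^\circ)\|\lesssim\nu\sigma$ and $\|r-r^\circ\|=o(\sqrt m)$. Since $\nu$ is arbitrary, $\mu^\top w\to1$ and $\|\Sigma_{0:k}^{1/2}w_{0:k}\|/\sigma\to1$ in probability.

By (2) and (5), $\Lambda\|w\|^2=O_P(m)$. The tail therefore contributes at most $\lambda_{k+1}\|w\|^2=o_P(mk/n^2)=o_P(\sigma^2)$ to $\|w\|_\Sigma^2$. Hence $\sigma\rho(w)\to1$, and (8) completes the proof. ∎

### E.3 Proof of Theorem 5(b)

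For $w'\in\mathcal H$, let $\xi=(\mathbf 1-s\circ Uw')_+$. The vector $w'+PQ^\top A^{-1}(s\circ\xi)/\Lambda$ is feasible, so
$$
\Lambda\|w\|^2\le\Lambda\|w'\|^2+\|\xi\|^2/(1-\kappa).\tag{12}
$$
Take $\theta(w')=(1+\sigma a,-\sigma\hat z)$ with $\sigma,a\ge0$. Up to the error $e(w')$, we have $\xi_i=\sigma(g_i-a)_+$ off $F$ and $\xi_j=(2+\sigma a-\sigma g_j)_+$ on $F$. Since $\mathbb E(g-a)_+^2\le e^{-a^2/2}$,
$$
\|\xi\|\le\Big[m\big(2-\sigma(\chi-a)\big)^2+\sigma^2O_P\big(m+ne^{-a^2/2}\big)\Big]^{1/2}+\kappa\|\theta(w')\|.\tag{13}
$$

Under the hypothesis, $k\to\infty$ and $\chi^2=(1+o_P(1))k/m$. Choose $a=\sqrt{2\log(1/\eta)}$ and $\sigma=2/(\chi-a)$. Then $\sigma\to0$ and $\sigma a=O(1)$, so (5), (12) and (13) give $\Lambda\|w\|^2=o_P(m)$.

Averaging the constraints $u_j^\top w\le-1$ over $F$ now yields
$$
\mu^\top w\le-1+\chi\|w\|_\Sigma+\|Q_{k:\infty}\|\|w\|/\sqrt m\le\chi\|w\|_\Sigma .\qquad∎
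$$

### E.4 Proof of Theorem 6

We need two more upper bounds. Write $\theta(w_{\mathcal H})=\theta=(b,v)$. In proving them we may assume $b>0$.

**Claim 1.** For $1\le m\le n/2$, we have $\rho(w)\le Cn/\sqrt{mk}$.

By (1), $r=s\circ(\mathbf 1-s\circ(Uw-r))_+$. Let $r'=s\circ(\mathbf 1-bs)_+$, so that $\|r'\|\ge\sqrt m(1+b)$. By (6) and $\|Z\|\le2\sqrt n$,
$$
\|r-r'\|\le2\sqrt n\|v\|+\kappa(\|\theta\|+\|r\|).
$$
In particular, $\|\theta\|+\|r\|\lesssim\|r'\|+\sqrt n\|v\|$.

The vector $r'$ lies in the fixed plane spanned by $\mathbf 1$ and $s$. As $k\to\infty$, this gives $\|Z^\top r'\|\ge\sqrt k\|r'\|/2$. On the other hand, (3) and (5) give $\|Z^\top r\|\le\|\theta\|/\log^2n+\kappa\|r\|$. Combining these bounds,
$$
\tfrac12\sqrt k\,\|r'\|\le4n\|v\|+o(\sqrt k)\big(\|r'\|+\sqrt n\|v\|\big).
$$
Hence $b\sqrt{mk}\lesssim n\|v\|$, which proves the claim.

**Claim 2.** If $1.9\le k/(m\log(1/\eta))\le3$, then $\rho(w)\le\chi\eta^{-1/4}=o(n/k)$.

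Here $\eta\to0$ and $\kappa=o(\eta^{1/4})$. Let $K=\Lambda\|w^1\|^2\le\log^{-2}n$, where $w^1\in\mathcal H$ has $\theta(w^1)=(1,0)$. Use (12) and (13) with $a=\chi-1$ and $\sigma=\eta^{1/5}$. Then $ne^{-a^2/2}\le m\eta^{-1/10}$, and (5) gives $\Lambda\|w'\|^2\le K+o(\sigma)$. Therefore
$$
\Lambda\|w\|^2\le K+4m-(4-o_P(1))\,m\eta^{1/5}.\tag{14}
$$
In particular, $\|r\|=O(\sqrt m)$.

Suppose that $\rho(w)>\chi\eta^{-1/4}$, so that $\chi\|v\|\le\eta^{1/4}b$. Averaging (6) over $F$ gives
$$
\|r\|/\sqrt m\ge(1+b)(1-O(\eta^{1/4})),
$$
and hence $b=O(1)$. Averaging over the complement of $F$ gives $b\ge1-O(\eta^{1/4})$. By (5), $\sqrt\Lambda\|w_{\mathcal H}\|\ge b\sqrt K-\|v\|$. Substituting these bounds in (2),
$$
\Lambda\|w\|^2\ge K+4m-O(m\eta^{1/4}).
$$
This contradicts (14), which proves the claim.

**Optimization over $m$.** Since $k\to\infty$, we have $m\chi^2/k\to1$. Whenever Theorem 5(a) applies, it therefore gives
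$$
\frac kn\,\rho(w)=(1+o_P(1))J(\omega),\qquad J:=\frac{\Phi^2}{2\psi}.
$$
The function $J$ vanishes at $\pm\infty$, and $J'$ has the sign of $2\phi\psi-\Phi^2$. The latter has derivative $-2\omega\phi\psi$, and limits $0$ at $-\infty$ and $-1$ at $+\infty$. So $J$ has the unique maximizer $\omega_\star$, and $J(\omega_\star)=\phi(\omega_\star)$.

Pass to a subsequence on which $m/k$ converges in $[0,\infty]$.

- If the limit is infinite, Claim 1 gives $\rho(w)\le o(n/k)$.
- If it is positive and finite, Theorem 5(a) applies. The limit of $J(\omega)$ equals $J(\omega_\star)$ exactly when $m/k\to\psi(\omega_\star)^2/\Phi(\omega_\star)^2$.
- If it is zero, pass to a further subsequence on which $k/(m\log(1/\eta))$ stays below $1.9$, within $[1.9,3]$, or above $3$. In the first case Theorem 5(a) applies with $\omega\to-\infty$. In the second, Claim 2 applies. In the third, Theorem 5(b) gives $\rho(w)\le2\sqrt k$. Since $k=o(n^{2/3})$, all three give $\rho(w)\le o_P(n/k)$.

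This proves both assertions of the theorem. ∎
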